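# A SHORT PROOF OF CONVERGENCE FOR THE HYBRID INERTIAL PROJECTION-PROXIMAL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Moudafi's weak convergence theorem for the hybrid inertial projection-proximal method. The hypotheses are the original ones: a maximal monotone operator with a zero in a real Hilbert space, regularization parameters bounded above, inertial parameters $0\le\alpha_n\le\alpha<1$, and $\sum\alpha_n\|x_n-x_{n-1}\|^2<+\infty$. Each iterate is replaced by the point at which inertia alone would bring it to rest. The new sequence moves without inertia, and a single telescoping inequality takes the place of the usual analysis of a second-order difference inequality.

**2020 Mathematics Subject Classification:** Primary, 47H05, 65K15; Secondary, 47J25, 90C25.

**Key words:** Maximal monotone operator, Inertial proximal method, Relative error, Quasi-Fejér sequence, Weak convergence.

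**Contents**

1. Introduction and Preliminaries
2. Convergence Analysis
3. Conclusion

## 1. Introduction and Preliminaries

Convex minimization problems, saddle point problems and monotone variational inequalities can all be written as the search for a zero of a monotone operator. The basic tool for this search is the proximal point algorithm of Martinet [10] and Rockafellar [14]. This note concerns a version of it that is both inexact and inertial.

Let $\mathcal H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. A set-valued operator $A$ on $\mathcal H$ is *monotone* when $\langle w-v,s-y\rangle\ge0$ for all $w\in A(s)$ and $v\in A(y)$. It is *maximal monotone* when, moreover, no pair can be added to its graph without destroying monotonicity. We fix a maximal monotone operator $A$ and consider the problem

$$\text{find } x\in\mathcal H \text{ with } 0\in A(x). \tag{1.1}$$

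Its solution set $S:=A^{-1}(0)$ is assumed to be nonempty.

A proximal step from a point $z$ solves $0\in A(y)+\mu(y-z)$ for $y$, where $\mu>0$. Solodov and Svaiter [15] showed that a fixed relative error can be accepted in this step, provided that $z$ is then projected onto a hyperplane separating it from $S$. Alvarez and Attouch [3] took the step from a point extrapolated from the last two iterates. Moudafi [12] combined the two devices as follows.

**Algorithm 1.1.** *Fix $x_0,x_1\in\mathcal H$ and $\sigma\in[0,1[$. At step $n\ge1$, select $\alpha_n\ge0$ and $\mu_n>0$, put*

$$z_n:=x_n+\alpha_n(x_n-x_{n-1}), \tag{1.2}$$

*and compute $y_n\in\mathcal H$ and $v_n\in A(y_n)$ satisfying*

$$\|v_n-\mu_n(z_n-y_n)\|\le\sigma\max\{\|v_n\|,\ \mu_n\|z_n-y_n\|\}. \tag{1.3}$$

*The algorithm stops if $v_n=0$ or $y_n=z_n$. If not, it continues from*

$$x_{n+1}:=z_n-\frac{\langle v_n,z_n-y_n\rangle}{\|v_n\|^2}\,v_n. \tag{1.4}$$

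The convergence proof in [12] follows a scheme that goes back to Alvarez [1] and to [3]. For $p\in S$ and $\varphi_n=\|x_n-p\|^2$, a projection estimate and an expansion of $\|z_n-p\|^2$ are combined into a second-order inequality

$$\varphi_{n+1}-\varphi_n+\|z_n-x_{n+1}\|^2\le\alpha_n(\varphi_n-\varphi_{n-1})+2\alpha_n\|x_n-x_{n-1}\|^2. \tag{1.5}$$

One then shows that the positive parts of $\varphi_{n+1}-\varphi_n$ are summable, builds from them a monotone sequence to prove that $\varphi_n$ converges, and returns to (1.5) to control the residuals. The same scheme underlies the treatment of closely related methods in [2], [4, Theorem 2.4] and [11, Theorem 4].

The proof below does without (1.5) and the argument needed to exploit it. Suppose that the projections were switched off from step $n$ onward, so that $x_{k+1}=z_k$ for $k\ge n$. When $0\le\alpha_k\le\alpha<1$, the iterates would come to rest at

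$$u_n=x_n+(\alpha_n+\alpha_n\alpha_{n+1}+\cdots)(x_n-x_{n-1}).$$

Extrapolation does not move this resting point, and a projection moves it in the direction of that projection. We therefore study $\{u_n\}$ and treat it like the iterates of a method without inertia.

The change of variables has precedents. For the heavy ball method it appears in [9] with constant parameters and in [8, Section 7.1] with variable ones. The closest earlier work is that of Attouch and Cabot, who use these same weights and points in an energy function for convex minimization [5], and the weights again for monotone inclusions [6]. Related weights occur in [7]. What we add is the observation that $\{u_n\}$ satisfies the first-order inequality (2.7) below, from which the whole theorem can be read off.

## 2. Convergence Analysis

We first record two properties of a single step. They involve no inertia and are in substance due to Solodov and Svaiter [15]. The expansion of the square in the proof is used in the same way in [4, Proposition 2.2].

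**Lemma 2.1.** *If Algorithm 1.1 stops at step $n$, then $v_n=0$ and $y_n=z_n\in S$. Otherwise,*

$$\max\Big\{\frac{\|v_n\|}{\mu_n},\ \|z_n-y_n\|\Big\}\le\frac{2}{1-\sigma^2}\,\|z_n-x_{n+1}\| \tag{2.1}$$

*and*

$$\langle z_n-x_{n+1},\,x_{n+1}-p\rangle\ge0\quad\text{for every } p\in S. \tag{2.2}$$

*Proof.* Put $a=v_n/\mu_n$, $b=z_n-y_n$ and $m=\max\{\|a\|,\|b\|\}$. By (1.3),

$$2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2\ge(1-\sigma^2)m^2.$$

If $a=0$ or $b=0$, this forces $m=0$, which is the first assertion. Otherwise, by (1.4), $z_n-x_{n+1}$ is a positive multiple of $v_n$, of norm $\langle a,b\rangle/\|a\|\ge(1-\sigma^2)m/2$. This gives (2.1). Finally, (1.4) and monotonicity give $\langle v_n,x_{n+1}-p\rangle=\langle v_n,y_n-p\rangle\ge0$, whence (2.2). $\square$

Here is the main theorem of [12].

**Theorem 2.2.** *Let $A$ be maximal monotone with $S\neq\emptyset$, and suppose that Algorithm 1.1 does not stop. Assume that there are constants $\bar\mu$ and $\alpha$ such that, for all $n\ge1$,*

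1. $0<\mu_n\le\bar\mu<+\infty$,
2. $0\le\alpha_n\le\alpha<1$.

*If*

$$\sum_{n=1}^\infty\alpha_n\|x_n-x_{n-1}\|^2<+\infty, \tag{2.3}$$

*then $v_n\to0$ strongly and $\{x_n\}$ converges weakly to a point of $S$.*

*Proof.* Define

$$t_n:=\alpha_n+\alpha_n\alpha_{n+1}+\alpha_n\alpha_{n+1}\alpha_{n+2}+\cdots,\qquad u_n:=x_n+t_n(x_n-x_{n-1}). \tag{2.4}$$

Since $0\le\alpha_n\le t_n\le\alpha_n/(1-\alpha)$ and $\alpha_n^2\le\alpha_n$, condition (2.3) gives

$$\sum_{n=1}^\infty\|z_n-x_n\|^2\le\sum_{n=1}^\infty\|u_n-x_n\|^2<+\infty. \tag{2.5}$$

Since $t_n=(1+t_{n+1})\alpha_n$, we have

$$u_n=x_n+(1+t_{n+1})(z_n-x_n),\qquad u_{n+1}=x_n+(1+t_{n+1})(x_{n+1}-x_n),$$

and subtracting,

$$u_n-u_{n+1}=(1+t_{n+1})(z_n-x_{n+1}). \tag{2.6}$$

Let $p\in S$. By (2.2) and (2.6), $2\langle u_n-u_{n+1},x_{n+1}-p\rangle\ge0$. This says exactly that

$$\|u_{n+1}-p\|^2+\|u_n-x_{n+1}\|^2\le\|u_n-p\|^2+\|u_{n+1}-x_{n+1}\|^2, \tag{2.7}$$

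because that quantity is the right-hand side minus the left-hand side.

Thus the nonnegative number $\|u_n-p\|^2+\sum_{k>n}\|u_k-x_k\|^2$ decreases by at least $\|u_n-x_{n+1}\|^2$ at step $n$. Hence $\|u_n-p\|$ converges, and $u_n-x_{n+1}\to0$. By (2.5), it follows that $z_n-x_{n+1}\to0$. Then (2.1) and $\mu_n\le\bar\mu$ give $v_n\to0$ and $z_n-y_n\to0$. In particular, both $x_n-u_n$ and $y_n-u_n$ tend strongly to $0$.

We finish with Opial's argument [13]. The sequence $\{u_n\}$ is bounded. Let $p$ be the weak limit of a subsequence. Along that subsequence $y_n\rightharpoonup p$, so for every $s\in\mathcal H$ and $w\in A(s)$,

$$0\le\langle w-v_n,s-y_n\rangle\longrightarrow\langle w,s-p\rangle.$$

By maximality, $p\in S$. If $q$ is another such limit, then $q\in S$ as well, and

$$2\langle u_n,p-q\rangle=\|u_n-q\|^2-\|u_n-p\|^2+\|p\|^2-\|q\|^2$$

converges. Taking limits along the two subsequences yields $\langle p,p-q\rangle=\langle q,p-q\rangle$, that is, $p=q$. Therefore $u_n\rightharpoonup p$, and so $x_n\rightharpoonup p\in S$. $\square$

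**Remark 2.3.** The proof needs no lower bound on $\mu_n$, since (2.1) controls both residuals by the length of the projection step. It also avoids the inequality $\|z_n-y_n\|\le\bar\mu^{-1}\|v_n\|$ stated in [12], which fails when $\sigma=0$ and $\mu_n<\bar\mu$. The parameters $\alpha_n$ may be chosen adaptively, because $t_n$ and $u_n$ enter only the analysis of a given run. Finally, (2.3) is used only to obtain (2.5), for which $\sum\alpha_n^2\|x_n-x_{n-1}\|^2<+\infty$ is enough.

**Remark 2.4.** Inequality (2.7), whose derivation does not use (2.3), also shows that (2.3) follows from the other hypotheses of Theorem 2.2 when $\alpha<1/3$. Indeed, put $t=\alpha/(1-\alpha)<1/2$ and $D_N=\sum_{n=1}^N\|x_n-x_{n-1}\|^2$. As $t_n\le t$, summing (2.7) gives

$$\sum_{n=1}^{N-1}\|u_n-x_{n+1}\|^2\le\|u_1-p\|^2+t^2D_N.$$

Moreover, $\|x_{n+1}-x_n\|^2\le2\|u_n-x_{n+1}\|^2+2t^2\|x_n-x_{n-1}\|^2$. Hence

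$$(1-4t^2)D_N\le D_1+2\|u_1-p\|^2,$$

so $\{D_N\}$ is bounded. The threshold $1/3$ is the one found in [3] for the exact method with nondecreasing $\alpha_n$; see [6] for more general parameter rules.

## 3. Conclusion

We have proved the theorem of [12] under its original hypotheses, using only Hilbert space algebra, the convergence of bounded monotone real sequences, and the weak sequential compactness of closed balls. The inertia is dealt with entirely by the identity (2.6). For $\alpha_n\equiv0$ one has $u_n=x_n=z_n$, and (2.7) is the Fejér inequality of the method of Solodov and Svaiter. Passing to the general case costs one substitution and one summable term.
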